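# Generalisation of Networks with Stochastic Weights: The Capacity of a Synapse

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with its leading constant, the largest capacity that any architecture can draw from independent stochastic weights. For circuits with $\ell$ weight bit streams, each read $r$ times, the maximal fat-shattering dimension at a margin $\gamma\ge 2^{-\ell}$ is
$$(1+o(1))\;\ell\left(\tfrac12\log_2 r+\log_2\log_2(1/\gamma)\right).$$
The capacity per weight is thus the Shannon capacity of one synapse plus a doubly logarithmic term, whatever the size and depth of the network. The same law holds for Gaussian weights and, per parameter, for weights from any exponential family with a compact parameter set. The proof rests on a polynomial approximation theorem whose degree is independent of the number of weights. We derive optimal sample sizes, and show that a single bit stream neuron has, up to a constant factor, the capacity of any combinational circuit.

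## 1 Introduction

Shawe-Taylor and Zhao [17] studied boolean circuits that compute on real numbers encoded as random bit streams. For $n$ input streams and $\ell$ weight streams they bounded the VC dimension by $O(\ell\log(n+\ell))$, however complicated the circuit. Their analysis treats the output probability as an exact real number. A physical device instead takes a majority vote of $T$ output bits, and so resolves a margin $\gamma$ of about $T^{-1/2}$. We ask how many examples such a device needs. The same question arises for any network that predicts by voting over independently sampled weights, such as a Bayesian network of neurons with a mean-field posterior.

Three kinds of bound are available.

- The algebraic bound of [17] ignores the margin and charges a logarithm of the network size to each weight.
- Margin bounds for votes [15] treat the circuit as a mixture of $2^\ell$ classifiers and give a complexity of order $\ell/\gamma^2$. For arbitrary mixtures this dependence is tight [13]. The PAC-Bayes bound for $T$ votes is similarly linear in $T$ [16].
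- Covering arguments, such as those of Fathollah Pour and Ashtiani for noisy networks [9, 10], charge each weight at least $\log(1/\gamma)$. This is unavoidable for a cover at scale $\gamma$, even if the circuit merely outputs a selected weight stream.

We show that the true charge is $\log_2\log_2(1/\gamma)$ per weight, to leading order, with no term depending on the size of the network (Theorem 10). Squaring the number of votes therefore adds about one bit of capacity to each weight. When $T$ is a power of $\ell$, the best of the bounds above has order $\ell\log\ell$, and the correct order is $\ell\log\log\ell$. The result extends to Gaussian weights with learned means and variances, and to Beta, Gamma, Poisson and categorical weights.

The main step is Theorem 5. For bit streams it says the following. Round each weight at random to a multiple of $1/9$, and expand the output probability about the rounded point. Then the Taylor polynomial of degree $d$ recovers the true output with root mean square error at most $2^{-d}$, for every circuit and every number of weights.

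Several ingredients are borrowed. Counting sign patterns of polynomials follows Warren [19] and Goldberg and Jerrum [12]. Unbiased random discretisation is used in [15] and by Daniely and Granot [7]. The induction on coordinates with a complex noise parameter is that of hypercontractive inequalities [5], and the truncation of a series in an auxiliary complex variable resembles Barvinok's interpolation method [4]. To our knowledge, the approximation theorem and the capacity law are new.

## 2 Definitions and Basic Results

Throughout, $\log$ is to base 2, the margin satisfies $0<\gamma\le 1/4$, and $L=\log(1/\gamma)$. For a finite, possibly complex, measure $M$ we write $Mf=\int f\,dM$.

**Definition 1** *A synapse is a family of probability measures $P_\theta$ on a space $Y$, indexed by $\theta\in\Theta\subseteq\mathbb R^k$. A network with $\ell$ synapses and input space $X$ is any measurable function $F:X\times Y^\ell\to[0,1]$. It has $W=k\ell$ parameters and computes*
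$$g(x,w)=(P_{w_1}\otimes\cdots\otimes P_{w_\ell})\,F(x,\cdot),\qquad w\in\Theta^\ell .$$

Here $F(x,y)$ is the probability of output 1 when the synapses deliver the values $y$. It absorbs the architecture and all other randomness, including that of the input streams. The circuits of [17] are the case where $P_\theta$ is Bernoulli with mean $\theta$.

**Definition 2** *A network $\gamma$-shatters $x_1,\dots,x_m$ at levels $\tau_1,\dots,\tau_m$ if for every $\sigma\in\{\pm1\}^m$ some $w$ satisfies $\sigma_j(g(x_j,w)-\tau_j)\ge\gamma$ for all $j$. For a given synapse, the capacity $D=D(\ell,\gamma)$ is the supremum of such $m$ over all networks with $\ell$ synapses.*

We use the following standard form of Warren's theorem.

**Proposition 3** [19, 12] *Let $m\ge W$ and $d\ge1$. Then $m$ real polynomials of degree at most $d$ in $W$ variables realise at most $(8edm/W)^W$ sign vectors in $\{-,0,+\}^m$.*

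The next definition isolates what we need from a single synapse.

**Definition 4** *A rounding of size $S$ consists of a countable set $V$, distributions $Q_\theta$ on $V$, and finite signed measures $M_{v,j}(\theta)$ on $Y$ for $v\in V$ and $j\ge0$. Each $M_{v,j}(\theta)$ must be a polynomial in $\theta$ of degree at most $j$, and the following must hold.*

1. *$\sum_v\sup_\theta Q_\theta(v)\le S$.*
2. *If $Q_\theta(v)>0$, the series $M_v(\theta,z)=\sum_j z^jM_{v,j}(\theta)$ converges absolutely in total variation for $|z|\le2$, and $M_v(\theta,1)=P_\theta$.*
3. *For all $\theta$, all complex $z$ with $|z|=2$, and all bounded measurable $f:Y\to\mathbb C$,*
$$\mathbb E_{v\sim Q_\theta}\,|M_v(\theta,z)f|^2\le P_\theta|f|^2 .$$

The sum in condition 1 is the Shtarkov sum of universal coding [18]. Condition 3 has constant exactly one, which lets it survive products over any number of synapses.

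**Theorem 5** *Fix a rounding, a network and $d\ge1$. For each $v\in V^\ell$ and $x\in X$ there is a real polynomial $p_v(x,\cdot)$ of degree at most $d$ in $W$ variables with the following property. For all $x$ and $w$, if the $v_i\sim Q_{w_i}$ are independent, then*
$$\mathbb E_v\,\big(g(x,w)-p_v(x,w)\big)^2\le 4^{-d}/3 .$$

**Proof**: Fix $w$ and $|z|=2$, and write $M_i=M_{v_i}(w_i,z)$. We claim that every bounded measurable $f:Y^\ell\to\mathbb C$ satisfies
$$\mathbb E_v\,|(M_1\otimes\cdots\otimes M_\ell)f|^2\le(P_{w_1}\otimes\cdots\otimes P_{w_\ell})|f|^2. \tag{1}$$
Condition on $v_1,\dots,v_{\ell-1}$ and put $f'(y)=(M_1\otimes\cdots\otimes M_{\ell-1})f(\cdot,y)$. Condition 3 gives $\mathbb E_{v_\ell}|M_\ell f'|^2\le\int|f'(y)|^2\,dP_{w_\ell}(y)$. Average over the remaining $v_i$ and apply induction on $\ell$ for each $y$. This proves (1).

Now let
$$h_v(z)=\Big(\bigotimes_i M_{v_i}(w_i,z)\Big)F(x,\cdot)=\sum_{j\ge0}h_{v,j}(x,w)\,z^j,$$
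where
$$h_{v,j}(x,w)=\sum_{j_1+\dots+j_\ell=j}\Big(\bigotimes_iM_{v_i,j_i}(w_i)\Big)F(x,\cdot).$$
This is a real polynomial in $w$ of degree at most $j$, whose coefficients depend only on $x$ and $v$. Put $p_v=\sum_{j\le d}h_{v,j}$.

Condition 2 gives $h_v(1)=g(x,w)$. By (1), $\mathbb E_v|h_v(z)|^2\le1$ on the circle $|z|=2$, so Parseval's identity gives $\mathbb E_v\sum_j4^jh_{v,j}^2\le1$. Finally, by Cauchy–Schwarz,
$$(g-p_v)^2=\Big(\sum_{j>d}h_{v,j}\Big)^2\le\frac{4^{-d}}3\sum_j4^jh_{v,j}^2 .$$
Taking expectations completes the proof. ∎

**Corollary 6** *Suppose the synapse has a rounding of size $S$. Let $\mu$ be a finitely supported distribution on $X$, and let $A\subseteq\Theta^\ell$ be finite. Then there are polynomials $p(x,\cdot)$ of degree at most $d$ and a subset $A'\subseteq A$ with $|A'|\ge|A|/(2S^\ell)$ such that*
$$\|g(\cdot,w)-p(\cdot,w)\|_{L^2(\mu)}\le2^{-d}\quad\text{for all }w\in A'.$$

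**Proof**: Let $A_v$ be the set of $w\in A$ for which $p_v$ satisfies the inequality, and write $Q_w(v)=\prod_iQ_{w_i}(v_i)$. By Theorem 5 and Markov's inequality, each $w\in A$ belongs to $A_v$ with $Q_w$-probability at least $2/3$. Hence
$$\tfrac23|A|\le\sum_v\sum_{w\in A_v}Q_w(v)\le S^\ell\max_v|A_v| .$$
Take a $v$ attaining the maximum. ∎

## 3 Stochastic Weights

We consider three kinds of synapse and attach a number $C$ to each.

**Definition 7**

*(a) The bit stream synapse delivers $r\ge1$ independent bits of mean $\theta\in[0,1]$. We put $C=\frac12\log r$.*

*(b) The Gaussian synapse delivers a sample of $N(\theta,1)$, where $|\theta|\le\kappa$ and $\kappa\ge1$. We put $C=\log\kappa$.*

*(c) An exponential synapse is a fixed minimal exponential family $dP_\theta=e^{\theta\cdot t(y)}\,d\nu(y)/Z(\theta)$. Here $\Theta\subset\mathbb R^k$ is compact, has non-empty interior, and lies in the interior of $\{Z<\infty\}$. We put $C=0$.*

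In each case $C$ is, up to an additive constant, the Shannon capacity of the channel $\theta\mapsto y$. Implied constants below are absolute in cases (a) and (b). In case (c) they depend on the family and on $\Theta$. They never depend on $\ell$, $\gamma$ or the network.

Case (a) with $r=1$ is the model of [17]. Larger $r$ allows delays, connections that skip layers, and feedback over $r$ clock cycles.

**Proposition 8** *The bit stream synapse has a rounding of size $O(\sqrt r)$, once its output is replaced by the number of ones delivered. This replacement does not change the functions that networks compute.*

**Proof**: Averaging $F$ over permutations of the $r$ bits of each synapse leaves $g$ unchanged. This proves the second statement.

Divide $[0,1]$ into nine equal intervals, and let $[a,b]$ be one that contains $\theta$. Consider first a single bit. Choose $v\in\{a,b\}$ with mean $\theta$. If $a<\theta<b$, then
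$$\operatorname{Var}v=\frac{b-a}{\frac1{\theta-a}+\frac1{b-\theta}}\le\frac{1/9}{\frac1\theta+\frac1{1-\theta}}=\frac{\theta(1-\theta)}9,$$
and otherwise the variance is zero. Let $M_v(\theta,z)$ be the measure of total mass one that gives mass $v+z(\theta-v)$ to the point 1. With $\Delta=f(1)-f(0)$ we have
$$M_v(\theta,z)f=P_\theta f+(1-z)(v-\theta)\Delta .$$
Since $|1-z|\le3$ when $|z|=2$,
$$\mathbb E|M_v(\theta,z)f|^2\le|P_\theta f|^2+\theta(1-\theta)|\Delta|^2=P_\theta|f|^2 .$$

For $r$ bits, round $\theta$ independently $r$ times. Take the product of the $r$ measures, and then its image under summation of the bits. Condition 3 holds by (1). Condition 2 and the degree requirement are immediate.

The resulting measure depends on the roundings only through $a$ and the number $n$ of upward roundings. We may therefore take $v=(a,n)$. By Stirling's formula the size is at most
$$9\sum_{n=0}^r\max_p\binom rn p^n(1-p)^{r-n}\le9\Big(2+\sum_{0<n<r}\sqrt{\frac r{n(r-n)}}\Big)=O(\sqrt r).\qquad∎$$

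**Proposition 9** *An exponential synapse has a rounding of size $O(1)$. The Gaussian synapse has one of size $O(\kappa)$.*

**Proof**: For complex $\zeta$ near $\theta\in\Theta$, the defining formula gives a complex measure $P_\zeta$ of mass one that is holomorphic in $\zeta$. Moreover,
$$P_\theta\left|\frac{dP_\zeta}{dP_\theta}\right|^2=\frac{Z(2\operatorname{Re}\zeta-\theta)\,Z(\theta)}{|Z(\zeta)|^2}. \tag{2}$$
By compactness there is $s>0$ such that $P_\zeta$ is defined and (2) is at most 2 whenever $\theta\in\Theta$ and $\|\zeta-\theta\|_\infty\le2s$. Write $\sigma^2=P_\theta|f|^2-|P_\theta f|^2$. For such $\zeta$, Cauchy–Schwarz gives $|P_\zeta f-P_\theta f|\le\sigma$.

Fix $\lambda\in(0,1/5)$ so small that $2^k\big((1-18\lambda^2)^{-k}-1\big)\le1$. Cover $\Theta$ by finitely many cubes of side $\lambda s$, each meeting $\Theta$. Write $\theta=c+\lambda su$, where $c$ is the lower corner of a cube containing $\theta$ and $u\in[0,1]^k$. Expanding about $c$ gives
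$$P_\theta=P_c+\sum_{\beta\ne0}u^\beta A_\beta ,$$
where $\beta$ ranges over multi-indices and the signed measures $A_\beta$ depend only on $c$. Cauchy's estimate for $\zeta\mapsto P_\zeta f-P_\theta f$, on the polydisc of radius $s$ about $c$, gives $|A_\beta f|\le\lambda^{|\beta|}\sigma$.

Choose a multi-index $\alpha$ with probability $\pi_\alpha=2^{-k-|\alpha|}$, and then a bit $B$ with mean $u^\alpha$. Put $v=(c,\alpha,B)$ and
$$M_v(\theta,z)=P_c+\sum_{\beta\ne0}z^{|\beta|}u^\beta A_\beta+(1-z^{|\alpha|})\frac B{\pi_\alpha}A_\alpha ,$$
omitting the last term when $\alpha=0$. The coefficient of $z^j$ has degree at most $j$ in $\theta$. The series converges absolutely for $|z|\le2$, and it equals $P_\theta$ at $z=1$.

For every $z$, the mean of $M_v(\theta,z)f$ is $P_\theta f$. Only the last term is random, and $|1-z^j|\le3^j$ when $|z|=2$. The variance is therefore at most
$$\sum_{\alpha\neq0}\frac{9^{|\alpha|}\lambda^{2|\alpha|}\sigma^2}{\pi_\alpha}=2^k\sigma^2\sum_{\alpha\ne0}(18\lambda^2)^{|\alpha|}\le\sigma^2 .$$
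This is condition 3. The size is at most twice the number of cubes.

For the Gaussian synapse, (2) equals $e^{|\zeta-\theta|^2}$. Thus $s$ is an absolute constant and $O(\kappa)$ intervals suffice. ∎

## 4 Capacity and Sample Sizes

We can now state the main result.

**Theorem 10** *For a synapse of Definition 7, put*
$$\Lambda=4+C+\log\log(1/\gamma).$$
*Then*
$$\Lambda-2\log\Lambda-O(1)\;\le\;\frac{D(\ell,\gamma)}W\;\le\;\Lambda+2\log\Lambda+O(1).$$
*The upper bound holds for all $\ell$. The lower bound holds for $\ell\ge\log(1/\gamma)$, with all levels equal to $1/2$.*

**Proof of the upper bound**: By Propositions 8 and 9 there is a rounding with $\log S\le C+O(1)$. Suppose that $m\ge W$ points are $\gamma$-shattered. Let $A$ contain one witnessing parameter vector for each labelling. Apply Corollary 6 with $\mu$ uniform on the points and $d=\lceil L+\log\Lambda\rceil$.

For $w\in A'$, the inequality $|g(x_j,w)-p(x_j,w)|\ge\gamma$ holds for at most $m4^{-d}/\gamma^2\le m/\Lambda^2$ indices $j$. At every other index, the sign of $p(x_j,w)-\tau_j$ is the label.

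A Hamming ball of radius $m/\Lambda^2$ has at most $2^{2m/\Lambda}$ elements, because the binary entropy satisfies $H(\eta)\le2\sqrt\eta$. Proposition 3 therefore gives
$$\frac{2^m}{2S^\ell}\le2^{2m/\Lambda}\left(\frac{8edm}W\right)^W .$$
Put $\xi=m/W$ and use $d\le L\Lambda$ to obtain
$$\xi\,(1-2/\Lambda)\le\Lambda+\log\Lambda+\log\xi+O(1).$$
Since $\Lambda\ge4$, this first gives $\xi=O(\Lambda)$. Substituting back gives $\xi\le\Lambda+2\log\Lambda+O(1)$. ∎

The lower bound needs a class that attains Warren's bound with leading constant one. Boxes on a torus are known to do this [11]. We need a class given by multilinear polynomials.

**Lemma 11** *For every sufficiently large $b$ there are $m\ge b(\log b-\log\log b-O(1))$ vectors $a^1,\dots,a^m\in\{\frac12,\frac32,\dots,b-\frac12\}^b$ such that the vectors*
$$\Big(\operatorname{sign}\prod_{i=1}^b(u_i-a^j_i)\Big)_{j\le m},\qquad u\in\{1,\dots,b\}^b,$$
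*exhaust $\{\pm1\}^m$.*

**Proof**: Put
$$t=\lceil2\log b\rceil+2,\qquad n=b-t,\qquad R=\lfloor n/(2\ln n)\rfloor,\qquad m=\lfloor n\log(R/6)\rfloor .$$
Then $m$ has the stated size, $m\le n^2$, and $R\ln m\le n$.

We begin with the first $n$ coordinates. Choose their entries $a_i^j$ independently and uniformly from $\{\frac12,\dots,2R-\frac12\}$. Two vectors $u,u'\in\{1,\dots,R\}^n$ give the same sign vector with probability $2^{-m}(1+\rho)^m$, where
$$0\le\rho=\prod_i\big(1-|u_i-u_i'|/R\big)\le e^{-\|u-u'\|_1/R}.$$
If $\|u-u'\|_1\ge n$, then $\rho\le1/m$ and so $(1+\rho)^m\le e$. The number of $\Delta\in\mathbb Z^n$ with $\|\Delta\|_1<n$ is at most $2^n\sum_\Delta2^{-\|\Delta\|_1}=6^n$.

Independent uniform $u,u'$ therefore give the same sign vector with probability at most $e2^{-m}+(6/R)^n\le4\cdot2^{-m}$. Fix entries for which this bound holds. By Cauchy–Schwarz, the set $G$ of sign vectors obtained has density at least $1/4$.

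We finish by a standard covering argument. Take a further coordinate with $u_i\in\{1,2\}$ and $a_i^j\in\{\frac12,\frac32\}$. It replaces $G$ by $G\cup\eta G$, where we may choose $\eta\in\{\pm1\}^m$ freely. For uniform $\eta$, the expected density of the complement is the square of its previous value. After $t$ suitable choices that density is at most $(3/4)^{2^t}\le(3/4)^{4m}<2^{-m}$, so the complement is empty. ∎

**Proof of the lower bound in Theorem 10**: Call a measurable $f:Y\to[0,1]$ a *test*.

*Step 1: the contribution of one test.* Suppose that $P_\theta f$ can take every value in an interval $[q,q+s]$ of constant length. Let $L$ be large and put $b=\lfloor L/(2\log L)\rfloor$. Form $\lfloor\ell/b\rfloor$ disjoint blocks of $b$ synapses. For each block and each vector $a^j$ of Lemma 11, introduce an input on which
$$F=\frac12+\frac12\prod_{i\in\text{block}}\big(f(y_i)-q-sa_i^j/b\big)\in[0,1].$$
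If $P_{w_i}f=q+su_i/b$, then
$$g-\frac12=\frac12\Big(\frac sb\Big)^b\prod_i(u_i-a_i^j).$$
For large $L$ its absolute value is at least $\frac12(s/2b)^b\ge\gamma$. These inputs are thus $\gamma$-shattered.

Since $\ell\ge L$, the blocks omit at most a fraction $1/(2\log L)$ of the synapses. The number of inputs is therefore at least
$$\ell\,(\log L-2\log\log L-O(1)). \tag{3}$$
For bounded $L$, the empty set satisfies (3).

*Step 2: exponential synapses.* Clip the statistic $t_j$ to $[-K,K]$ and rescale it to a test $f_j$. At an interior point of $\Theta$, the Jacobian of $\theta\mapsto(P_\theta f_1,\dots,P_\theta f_k)$ is the matrix of covariances of the $f_j$ with the $t_i$. Multiplied by $2K$, it converges as $K\to\infty$ to the covariance matrix of $t$, which is nonsingular by minimality.

For a large fixed $K$, the image of this map therefore contains a cube. The $k$ means can then be set independently, and Step 1 applies to all $k$ tests at once. This gives $k$ times (3), as required.

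*Step 3: bit stream and Gaussian synapses.* Let $\hat\theta$ be the fraction of ones in case (a), and the Gaussian sample in case (b). By Chebyshev's inequality, $|\hat\theta-\theta|<h$ with probability at least $3/4$, where $h=r^{-1/2}$ and $h=2$ respectively.

Cut the real line into cells of length $4h$, numbered so that cell 0 begins at the left end of $\Theta$. Then $\Theta$ contains $J=\lfloor2^C/4\rfloor$ whole cells. If $J=0$, then $C<2$, and Step 1 suffices with the test $\hat\theta$ in case (a) or $\mathbf 1[\hat\theta>0]$ in case (b).

Otherwise, restrict each $w_i$ to the middle halves of these $J$ cells. The cell containing $w_i$ is then read correctly with probability at least $3/4$. Inputs that request the last $\lfloor\log J\rfloor$ binary digits of each cell number are shattered with margin $1/4$. There are $\ell(C-O(1))$ of them.

Let $f$ indicate that $\hat\theta$ lies in the right half of its cell. As $\theta$ crosses the middle half of any one cell, $P_\theta f$ moves continuously from at most $1/4$ to at least $3/4$. So whichever cells are chosen, the test $f$ remains available for Step 1 on the interval $[1/4,3/4]$. The two sets of inputs are shattered simultaneously, and their sizes add. ∎

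For $r=1$ the extremal network is a boolean circuit of linear size. Each weight bit selects one of two input streams, and the output is the negated parity of the selected bits. The theorem also separates two uses of time. A circuit that may process $T$ bits of each weight stream gains about $\frac12\log T$ per weight. A vote over $T$ runs gains only about $\log\log T$.

In cases (a) and (b), the two tests used for $J=0$ show that $D\ge\ell$ always. Thus $D$ has order $W\Lambda$ whenever $\ell\ge L$. The same is true in case (c) once $\gamma$ is small enough. The lower bounds in the next two results assume these conditions. The upper bounds do not need them.

**Corollary 12** *Suppose the labels are given by some parameter vector of a known network, with margin $\gamma$ about $1/2$ almost surely. For small $\epsilon$ and $\delta$, a sample of size*
$$O\!\left(\frac{W\Lambda+\log(1/\delta)}{\epsilon}\right)$$
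*suffices to learn with error $\epsilon$ and confidence $1-\delta$. For some network, every learning algorithm needs this order of examples.*

**Proof**: Leave each classifier undefined where $|g-\frac12|<\gamma$. This gives a partial concept class of VC dimension at most $D$. For the networks constructed above, its dimension has order $W\Lambda$. The optimal sample size for a partial class of VC dimension $d\ge2$ has order $(d+\log(1/\delta))/\epsilon$. The upper bound is in [1] and the lower bound is in [2]. ∎

The learner in Corollary 12 need not output a network. The next result applies to every method of training the weights, and it makes no margin assumption. For odd $T\ge17$, let $\operatorname{er}_T(w)$ be the probability that a majority of $T$ independent runs misclassifies a random example. Let $\widehat{\operatorname{er}}_T(w)$ be the same probability for an example drawn from the training sample.

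**Theorem 13** *Define $\Lambda$ using $\gamma=T^{-1/2}$. For every network and distribution, with probability at least $1-\delta$ over $m$ independent examples,*
$$\sup_w\big|\operatorname{er}_T(w)-\widehat{\operatorname{er}}_T(w)\big|=O\!\left(\sqrt{\frac{W\Lambda+\log(1/\delta)}m}\right).$$
*For some network and distribution, the expected supremum is $\Omega(\sqrt{W\Lambda/m})$ for all $m\ge D$.*

**Proof**: Let $\phi(p)=\Pr[\operatorname{Bin}(T,p)>T/2]$, extended by constants outside $[0,1]$. This function is nondecreasing and $T$-Lipschitz. The loss on an example is $\phi(g)$ or $1-\phi(g)$, so it suffices to bound the packing numbers of the functions $\phi(g(\cdot,w))$. We adapt the sampling argument of Dudley [8].

Let $\mu$ be an empirical distribution and $0<\epsilon\le1$. Let $A$ index a finite family of these functions that is $\epsilon$-separated in $L^2(\mu)$. Apply Corollary 6 with $d=\lceil\log(4T/\epsilon)\rceil$. The $N=|A'|$ functions $\phi(p(\cdot,w))$ are then $\epsilon/2$-separated. Hence the sets
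$$\{(x,t):\phi(p(x,w))>t\},\qquad w\in A',$$
differ pairwise in measure at least $\epsilon^2/4$, where $x\sim\mu$ and $t$ is uniform on $[0,1]$.

Suppose $\ln N\ge W$. By a union bound, some $n=\lceil8\epsilon^{-2}\ln N\rceil$ pairs $(x,t)$ distinguish all these sets. Since $\phi$ is monotone, membership of each pair either is constant or is decided by comparing $p(x,w)$ with a constant. Proposition 3 gives $N\le(8edn/W)^W$, and so $\ln N\le2W\ln(72ed/\epsilon^2)$. This bound also holds when $\ln N<W$. Thus
$$\ln|A|=O\big(W(\Lambda+\log(1/\epsilon))\big).$$

Suppose a class of $[0,1]$-valued functions has packing numbers at most $\mathcal N(\epsilon)$ in every empirical $L^2$ norm. By chaining and the bounded differences inequality [6], with probability at least $1-\delta$ its uniform deviation is
$$O\Big(m^{-1/2}\Big[\int_0^1\sqrt{\ln\mathcal N(\epsilon)}\,d\epsilon+\sqrt{\ln(2/\delta)}\Big]\Big).$$
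This gives the upper bound.

For the lower bound, take $D'=\Omega(W\Lambda)$ points that are $\gamma$-shattered at level $1/2$. Draw points uniformly from them and label each example by a fair coin, so that $\operatorname{er}_T\equiv1/2$. Let $Z_j$ be the difference between the two label counts at point $j$.

Choose $w$ to agree with the majority label at every point, with margin $\gamma$. By Hoeffding's inequality, the vote returns that label with probability at least $1-e^{-2}$. Hence
$$\tfrac12-\widehat{\operatorname{er}}_T(w)\ge\big(\tfrac12-e^{-2}\big)\frac1m\sum_j|Z_j| .$$
We have $\mathbb EZ_j^2=m/D'$ and $\mathbb EZ_j^4\le4(m/D')^2$. Hölder's inequality then gives $\mathbb E|Z_j|\ge\frac12\sqrt{m/D'}$, and the claim follows. ∎

## 5 Bit Stream Neural Networks

The extremal circuit above uses parity. We now show that the neurons of [17] already attain the same order.

In their AND neuron, line $i$ fires with probability $p_i=|w_i|x_i$ and carries the sign of $w_i$. The neuron outputs 1 when the signed count of firing lines reaches a threshold, which may be random. Our construction stores labels as coincidences between weights and inputs. Maass and Schmitt [14] used coincidences in a similar way for spiking neurons with delays.

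**Theorem 14** *Let $\ell\ge\log(1/\gamma)$. A single AND neuron with $\ell$ lines, suitable fixed signs and a suitable fixed threshold distribution $\gamma$-shatters $\Omega(\ell\log\log(1/\gamma))$ points at level $1/2$.*

**Proof**: With positive signs and threshold 1, the unit vectors are shattered. We may therefore assume that $L$ is large.

*Coincidences.* Let $q=2^s\ge2$ and $N=q^2$, and index $N$ variables $u_i$ by the points of $\mathbb F_q^2$. Take rows $\rho=1,\dots,N/2$, and assign each slope $\lambda\in\mathbb F_q$ to $q/2$ of them. In a row of slope $\lambda$, the *code* of the point $(\alpha,\beta)$ is $\beta-\lambda\alpha$, read as a string of $s$ bits.

Prescribe an arbitrary string for each row. The points having that code form a line with the row's slope. Any set of rows with $t$ distinct slopes has at most $tq/2$ members, and its lines cover at least $tq-\binom t2\ge tq/2$ points. By Hall's theorem, the rows have distinct representatives on their lines.

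Put $u_i=\rho$ if $i$ represents row $\rho$, and $u_i=N/2+1$ if it represents no row. For a query $(\rho,j)$, put $a_i=\rho$ if bit $j$ of the code of $i$ in row $\rho$ is 1, and $a_i=0$ otherwise. The queries do not depend on the prescribed strings, and $\sum_i\mathbf 1[u_i=a_i]$ equals bit $j$ of the string prescribed for $\rho$. There are $(N/4)\log N$ queries.

*The neuron.* Put $b=2N+1$, and let the threshold be $b$ or $1-b$ with equal probability. If only $b$ positive and $b$ negative lines have nonzero input, then
$$g=\tfrac12+\tfrac12(U-V),\qquad U=\prod_+p_i\prod_-(1-p_i),\qquad V=\prod_+(1-p_i)\prod_-p_i .$$
Let $B=2\cdot4^b$. Give each of these lines a weight magnitude $1-B^{-n}$ and an input $1-B^{-n'}$, with positive integer exponents $n,n'$. Its odds $p/(1-p)$ lie between $B^{\min(n,n')}/4$ and $B^{\min(n,n')}$. If $E$ is the signed sum of these minima, then $U/V$ is within a factor $4^b$ of $B^E$.

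For each variable $u_i$, use four lines with weight exponent $2u_i+3$. Two are positive, with input exponent $2a_i+3$. Two are negative, with input exponents $2a_i+1$ and $2a_i+5$. Together they contribute $2\cdot\mathbf 1[u_i=a_i]$ to $E$. Add a positive line with both exponents 1 and a negative line with both exponents 2.

Now $E=1$ if the prescribed bit is 1, and $E=-1$ if it is 0. Accordingly $U/V\ge2$ or $U/V\le1/2$. Both $U$ and $V$ are at least $2^{-b}B^{-b(N+5)}$, so the margin is at least $2^{-O(N^3)}$.

Choose $N$ of order $L^{1/3}$ so that this margin is at least $\gamma$. Repeat the construction on $\lfloor\ell/2b\rfloor$ disjoint blocks of lines, with each query zero outside its own block. This shatters $\Omega(\ell\log N)=\Omega(\ell\log L)$ points. ∎

A Bit Stream Neural Network with $W$ weights is a circuit with $O(W)$ parameter streams [17, Theorem 4], each sign being one further stream. By Theorem 13, a sample of size
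$$O\big((W\log\log T+\log(1/\delta))/\epsilon^2\big)$$
gives uniform accuracy $\epsilon$ at stream length $T$, at any depth. By Theorem 14 and the lower bound argument of Theorem 13, the term $W\log\log T$ is needed even for one neuron, as long as $T\le4^W$.

By comparison, threshold networks with $n$ real inputs and $n$ hidden units have VC dimension $\Omega(W\log W)$ [3, Chapter 6]. Sigmoidal networks of the same shape shatter the same sets with constant margin once their weights are scaled up. Thus, whenever $\log T=W^{o(1)}$, the bit stream network needs asymptotically fewer examples for a distribution-free guarantee than either of these. The advantage over sigmoidal networks was inferred in [17] from a comparison of upper bounds and from experiments. It now follows as a separation, already with one hidden layer.
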